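# The sampling complexity of PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract** Sampling the transition matrix is a common way to speed up PageRank. We determine, up to logarithmic factors, how much of the matrix has to be read. Consider a simple undirected graph with $n$ vertices, $m$ edges and no isolated vertex, and a damping factor $1-\alpha\ge 1/2$. We give an adaptive sampling algorithm that computes any personalized PageRank vector to $\ell_1$ error $\varepsilon$, with high probability, in expected time
$$\tilde O\Big(\min\Big\{m,\ \frac{n}{\varepsilon\sqrt\alpha}+\frac{n\alpha}{\varepsilon^2}\Big\}\Big).$$
Monte Carlo takes $O(n/(\alpha\varepsilon^2))$ time, and Laplacian solvers take $\tilde O(m)$. When $m/n$ and $1/\varepsilon$ exceed an absolute constant, we prove a matching query lower bound for all randomized algorithms, even with uniform teleportation. Under the same conditions, the query complexity on directed graphs is $\Theta(\min\{m,n/(\alpha\varepsilon^2)\})$, so no such acceleration exists there. Finally, sampling guided only by the degrees needs $\Omega(m)$ queries once $m/n$ and $1/\varepsilon$ exceed a constant multiple of $1/\alpha$.

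**Keywords** PageRank · Adaptive sampling · Sublinear algorithms · Query complexity

## 1 Introduction

PageRank scores the vertices of a graph by the stationary distribution of a random surfer. At each step the surfer follows a link with probability $c$, the damping factor, and restarts with probability $\alpha=1-c$. Power iteration reads every edge in every step, and it slows down as $c$ approaches 1.

Liu, Li and Cheng [17] proposed running power iteration on samples of the transition matrix. They compared a single sample with a sequence of samples taken at changing rates, and suggested combining sampling with convergence acceleration. Their work raises three questions. What is the best trade-off between sample size and accuracy? Can sampling and acceleration be combined? Does the sampling have to adapt?

We answer these questions for $c\ge1/2$. The main result concerns simple undirected graphs, where the cost of $\ell_1$ error $\varepsilon$ is
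$$\tilde\Theta\Big(\min\Big\{m,\ \frac{n}{\varepsilon\sqrt\alpha}+\frac{n\alpha}{\varepsilon^2}\Big\}\Big).\tag{1}$$
The upper bound is on running time and holds for every personalization vector. The lower bound is on queries. It holds for uniform teleportation whenever $m/n$ and $1/\varepsilon$ exceed an absolute constant.

For $\alpha\le\varepsilon^{2/3}$, the sampling cost per vertex in (1) is the square root of the Monte Carlo cost $1/(\alpha\varepsilon^2)$. For example, on a dense graph with $\alpha=1/n$ and fixed $\varepsilon$, Monte Carlo and Laplacian solvers both take about $n^2$ time, while (1) is $n^{3/2}$. The cost is not monotone in $\alpha$, and the sampling term is smallest, of order $n\varepsilon^{-4/3}$, at $\alpha=\varepsilon^{2/3}$. For a fixed damping factor, (1) shows that the two classical methods are already optimal between them, up to logarithmic factors.

The algorithm also gives a guarantee suited to ranking. With $n/\varepsilon^2$ in place of $n\alpha/\varepsilon^2$, it estimates every score of size at least $1/n$ to relative error $O(\varepsilon)$.

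Two more lower bounds show that both symmetry and adaptivity are needed. On directed graphs, under the same conditions on $m/n$ and $\varepsilon$, nothing beats the better of Monte Carlo and reading the whole graph by more than a constant factor. On undirected graphs, an algorithm that chooses its sample from the degrees alone needs $\Omega(m)$ queries once $m/n$ and $1/\varepsilon$ exceed a constant multiple of $1/\alpha$.

Section 2 fixes the model and reviews earlier work. Section 3 describes the algorithm, and Section 4 bounds its error. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

### 2.1 PageRank computation methods

Let $G$ be a simple unweighted undirected graph without isolated vertices. Write $A$ for its adjacency matrix, $d_x$ for its degrees, $D=\mathrm{diag}(d_x)$, $L=D-A$ and $P=AD^{-1}$. For a probability vector $\sigma$, PageRank is the solution of
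$$\pi=\alpha\sigma+cP\pi,\qquad 0<\alpha\le1/2 .$$
Uniform teleportation means $\sigma=u:=\mathbf 1/n$. In a directed graph, $P$ moves to a uniformly random out-neighbor. There we allow self-loops but no parallel edges, and every vertex has an out-edge.

An algorithm is given $n,\alpha,\varepsilon$ and $\sigma$. One *query* returns the degree of a vertex, its $i$th neighbor, or whether two vertices are adjacent. In directed graphs, degree and neighbor queries are allowed in both directions. Arithmetic operations have unit cost, and $\tilde O$ hides powers of $\log(n/(\alpha\varepsilon))$.

#### 2.1.1 Solvers and random walks

PageRank can be computed in $\tilde O(m)$ time on undirected graphs [20] and on directed graphs [6]. Monte Carlo [3, 10] outputs the empirical distribution of the endpoints of $k$ walks. Its expected $\ell_1$ error is at most $\sqrt{n/k}$, so it needs $O(n/(\alpha\varepsilon^2))$ steps. To our knowledge, the smaller of these two costs was the best worst-case bound for our problem.

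Local push methods [2, 7] and their combinations with walks [22] address single-source queries. Query complexities of entrywise estimation at a constant damping factor are studied in [4, 5]. For $\ell_p$ error with $p>1$, the number of walks needed does not depend on $n$ [23].

#### 2.1.2 Matrix sampling techniques

The methods of [17] use the entrywise sampling of Achlioptas and McSherry [1]. Their error bounds for $P^k$ grow like $\|P\|_F^k$.

Spielman and Srivastava [19] sample edges according to effective resistance. In simple graphs, resistances can be bounded in terms of degrees and a spectral gap [18], and Lee [15] used a bound of this kind to sparsify with additive error in sublinear time. Jin [12] simulates a $t$-step undirected walk from a stream in $\tilde O(n\sqrt t)$ space by storing short adjacency lists and sampling long ones.

These last two works are the closest to ours, and the square root in (1) comes from the same kind of balance. Neither gives an $\ell_1$ or entrywise bound for the PageRank vector. Theorem 9 shows that sampling by degrees alone cannot give one in general.

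Łącki et al. [14] set sample budgets from the current PageRank estimate while changing the chain gradually, and we use this idea too. Our analysis also borrows edge-by-edge martingales from [16] and a random exposure order from [13].

## 3 Sampling methods for PageRank

### 3.1 Sampling the Laplacian

Put $\beta=\alpha/c\in[\alpha,2\alpha]$. For an edge $e=xy$, let $\chi_e=\mathbf 1_x-\mathbf 1_y$. For edge weights $w\ge0$, define
$$L_w=\sum_e w_e\chi_e\chi_e^{\mathsf T},\qquad K_w=\beta D+L_w,\qquad h_w=\beta K_w^{-1}\sigma,\qquad f_w=\beta K_w^{-1}(\sigma+u).$$
The matrix $D$ always holds the original degrees. We drop the subscript when all weights equal 1. Then $\pi=Dh$. We also put
$$\bar f(x)=f(x)+\frac1{nd_x}.$$
These definitions make sense for every $\beta>0$.

The matrix $K_w$ is strictly diagonally dominant with nonpositive off-diagonal entries, and $K_w\mathbf 1=\beta D\mathbf 1$. The maximum principle and symmetry give
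$$0\le K_w^{-1}(x,z)\le\min\{K_w^{-1}(x,x),K_w^{-1}(z,z)\},\qquad \sum_x d_xh_w(x)=1,\qquad\sum_x d_xf_w(x)=2.\tag{2}$$

Algorithm 1 draws unbiased weights from a *guide* $q\ge\bar f$ and a rate $s\ge1$. Throughout, $S=ns$.

**Algorithm 1: Sample$(q,s)$**

1. Each vertex $x$ marks each entry of its adjacency list independently with probability $p_x=\min\{1,Sq(x)\}$. Only marked entries are read.
2. An edge $e=xy$ marked from at least one end gets weight $w_e=1/p_e$, where $p_e=1-(1-p_x)(1-p_y)$. Every other edge gets weight 0.

Skipping geometrically between marks, this takes expected time $O(n+S\sum_xd_xq(x))$. The weights are independent. They are at most $n$, since $p_x\ge\min\{1,s/d_x\}$.

Call a vertex $x$ *light* if $S\bar f(x)<1$, and an edge $e$ *uncertain* if $p_e<1$. Each end $x$ of an uncertain edge $e$ satisfies
$$S\bar f(x)\le p_e,\tag{3}$$
and is therefore light. The uniform part of $f$ is included because it controls $K^{-1}$ at light vertices.

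**Lemma 1** *Let $\rho=1/s+1/(\beta s^2)$. For every light vertex $x$ and uncertain edge $e$,*
$$K^{-1}(x,x)\le\rho s/d_x\le\rho S\bar f(x),\qquad \chi_e^{\mathsf T}K^{-1}\chi_e\le2\rho p_e .$$

### 3.2 Approximating PageRank by adaptive sampling

A good guide is itself an estimate of PageRank. We obtain one by starting with a very high restart rate and lowering it slowly. Write $\bar f_\beta$ to show the dependence on $\beta$, and let $\lambda=1+\ln(2n)$.

**Lemma 2** *We have $\bar f_{2n}(x)\le(\sigma_x+3/n)/d_x$. If $(1-1/\lambda)\beta\le\beta'\le\beta$, then $\bar f_{\beta'}\le \mathrm e\,\bar f_\beta$.*

**Algorithm 2: Guided sampling for PageRank**

1. Read all degrees. Set $\beta\leftarrow2n$ and $q(x)\leftarrow(\sigma_x+3/n)/d_x$.
2. While $\beta>\alpha/c$:
   - draw $w\leftarrow$ Sample$(q,s)$ and solve for $f_w$;
   - set $q(x)\leftarrow6\big(f_w(x)+1/(nd_x)\big)$;
   - set $\beta\leftarrow\max\{\alpha/c,(1-1/\lambda)\beta\}$.
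3. Draw $w$ and $w'$ independently by Sample$(q,s)$, and solve for $h_w$.
4. Output $\hat\pi=\alpha\sigma+c\,(D-L_{w'})h_w$.

Step 4 is one sampled step of power iteration. Its noise depends only on the differences of $h_w$ across edges, which are small on average when $\alpha$ is small.

## 4 Theoretical analysis of sampling methods for PageRank

Let $\ell=\log_2(2n/\alpha)$. "With high probability" (w.h.p.) means with probability at least $1-2^{-C'\ell}$ for any prescribed constant $C'$. Other constants may depend on $C'$.

### 4.1 Error of one sample

For a function $g$ on the vertices and an edge $e=xy$, write $\nabla_eg=g(x)-g(y)$ and $g[e]=\max\{g(x),g(y)\}$. We read $0/0$ as 0. The following is a discrete inequality of Caccioppoli type. It holds for arbitrary weights, so it stays valid while the graph is being sampled.

**Lemma 3** *Let $K_wg\ge0$ and $K_w\varphi\ge0$, and put $Y=g^{\mathsf T}K_w\varphi$. For $M>0$ and an integer $J\ge1$,*
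$$\sum_{e:\,g[e]\le M}w_e\,\varphi[e](\nabla_eg)^2\le2MY,\tag{4}$$
$$\sum_{e:\,2^{-J}M<g[e]\le M}w_e\,\varphi[e]\frac{(\nabla_eg)^2}{g[e]}\le4JY.\tag{5}$$
*If $E'$ is a set of at most $2^J$ edges of weight 1 on which $g[e]\le M$ and $\varphi[e]\le M'$, then*
$$\sum_{e\in E'}|\nabla_eg|\,|\nabla_e\varphi|\le4JY+MM'.\tag{6}$$

Inequality (4) bounds the variance caused by sampling, and (6) bounds the bias.

**Theorem 4** *There is a constant $\kappa>0$ with the following property. Let $\beta>0$, $q\ge\bar f$ and $\rho\le\kappa/\ell^2$, and let $w=$ Sample$(q,s)$. Then w.h.p.:*

*(a) $K_w\succeq K/2$;*

*(b) $|f_w(x)-f(x)|\le\bar f(x)/2$ for all $x$;*

*(c) $h_w(x)\le2\big(h(x)+1/(nd_x)\big)$ for all light $x$;*

*(d) for all $x$,*
$$|(Ah_w)(x)-(Ah)(x)|=O\Big(\frac{\ell}{s\sqrt\beta}+\ell^2\rho\Big)\Big((Ah)(x)+\frac1n\Big).$$

Part (d) is the source of the acceleration. The error of a sum of $h_w$ over a neighborhood decays like $1/s$, although independent sampling usually gives $1/\sqrt s$.

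### 4.2 Error analysis of PageRank approximation

**Theorem 5** *Let $s\ge C\ell^2/\sqrt\alpha$ for a large enough constant $C$. Algorithm 2, with exact solves, makes $O(ns\ell^2)$ queries in expectation. W.h.p.,*
$$\|\hat\pi-\pi\|_1=O\Big(\frac{\ell^2}{s\sqrt\alpha}+\ell\sqrt{\frac\alpha s}\Big),$$
*and for every vertex $x$,*
$$|\hat\pi_x-\pi_x|=O\Big(\frac{\ell^2}{s\sqrt\alpha}+\sqrt{\frac\ell s}\Big)\Big(\pi_x+\frac1n\Big).$$

### 4.3 Choice of the sample rate

**Theorem 6** *Let $G$ be a simple undirected graph without isolated vertices, let $\sigma$ be any probability vector, and let $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$. W.h.p., one can compute:*

*(i) $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$, in expected time $\tilde O\big(\min\{m,\ n/(\varepsilon\sqrt\alpha)+n\alpha/\varepsilon^2\}\big)$;*

*(ii) $\hat\pi$ with $|\hat\pi_x-\pi_x|\le\varepsilon(\pi_x+1/n)$ for all $x$, in expected time $\tilde O\big(\min\{m,\ n/(\varepsilon\sqrt\alpha)+n/\varepsilon^2\}\big)$.*

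## 5 Lower bounds

In this section, teleportation is uniform, $\alpha\le1/2$, and $C$ is a large enough absolute constant. An algorithm must achieve $\ell_1$ error $\varepsilon$ with probability at least $2/3$ on every graph of the stated kind with $n$ vertices and at most $m$ edges. Its cost is its worst-case expected number of queries.

### 5.1 Undirected and directed graphs

**Theorem 7** *Let $Cn\le m\le n^2$ and $\varepsilon\le1/C$. On simple undirected graphs, every algorithm needs*
$$\Omega\Big(\min\Big\{m,\ \frac{n}{\varepsilon\sqrt\alpha}+\frac{n\alpha}{\varepsilon^2}\Big\}\Big)$$
*queries.*

Theorems 6 and 7 prove (1). The guarantee in Theorem 6(ii) implies $\ell_1$ error $2\varepsilon$. So in the range of Theorem 7, that bound is also optimal up to logarithmic factors if $\alpha\le\varepsilon^2$, or if $\alpha$ or $\varepsilon$ is fixed.

**Theorem 8** *Let $Cn\le m\le n^2$ and $\varepsilon\le1/C$. On directed graphs, the query complexity is $\Theta(\min\{m,n/(\alpha\varepsilon^2)\})$.*

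### 5.2 Direct sampling

Call an algorithm *direct* if it receives all degrees for free and then chooses all its queries before seeing any answer. It may process the answers in any way. Both methods of [17], run for a bounded number of iterations and charged only for the entries they keep, are direct in this sense. Their sampling probabilities depend only on the degrees and the iteration number.

**Theorem 9** *Let $Cn/\alpha\le m\le n^2$ and $\varepsilon\le\alpha/C$. On simple undirected graphs, every direct algorithm needs $\Omega(m)$ queries.*

Thus at $c=0.85$ and a small fixed $\varepsilon$, direct sampling saves only a constant factor in the worst case, while adaptive sampling needs $\tilde O(n)$ queries.

## 6 Conclusion

We have determined, up to logarithmic factors, the cost of approximating PageRank in $\ell_1$ for all $c\ge1/2$, provided $m/n$ and $1/\varepsilon$ exceed a constant. Sampling admits a square-root acceleration on simple undirected graphs and none on general directed graphs. The results are asymptotic, and we have not tested the algorithm experimentally. It remains open to remove the logarithmic factors and to find the optimal cost of the entrywise guarantee when $\varepsilon^2\ll\alpha\ll1$.

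## 7 Appendix

We use three published results.

- **Freedman's inequality [11].** Suppose a martingale starts at 0, has increments of absolute value at most $B$, and has conditional variances summing to at most $V$. Then its final value is $O(\sqrt{V\ell}+B\ell)$ in absolute value w.h.p. This covers sums of independent centered variables.
- **Matrix Chernoff bound [21].** Suppose independent positive semidefinite $n\times n$ matrices have norm at most $R$ and expected sum $I$. Then their sum is $\succeq I/2$ except with probability $n\mathrm e^{-1/(8R)}$.
- **Laplacian solver [20].** A symmetric diagonally dominant positive definite system with $k$ nonzeros can be solved to relative error $\delta$ in its energy norm in expected time $k\log^{O(1)}n\cdot\log(1/\delta)$.

### Proof of Lemma 1

Apply $K^{-1}$ to the identity $K\mathbf 1_x=(1+\beta)d_x\mathbf 1_x-A\mathbf 1_x$ and evaluate at $x$. Since $G$ is simple, $A\mathbf 1_x\le\mathbf 1$. Also $K^{-1}\mathbf 1\le(n/\beta)f$. For light $x$, therefore,
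$$(1+\beta)d_xK^{-1}(x,x)\le1+\frac n\beta f(x)\le1+\frac1{\beta s}=\rho s .$$
By the definition of $\bar f$, we have $s/d_x\le S\bar f(x)$. Finally, (2) gives $\chi_e^{\mathsf T}K^{-1}\chi_e\le K^{-1}(x,x)+K^{-1}(y,y)$ for $e=xy$, and (3) completes the proof. ∎

### Proof of Lemma 2

Let $b=\sigma+u$. The vector $Df_\beta$ has mass 2 and satisfies $(1+\beta)Df_\beta=\beta b+PDf_\beta$. Hence $d_xf_\beta(x)\le b_x+2/(1+\beta)$, which gives the first claim.

The same equation gives
$$Df_\beta=\int_0^\infty\beta \mathrm e^{-\beta t}\,\mathrm e^{-t(I-P)}b\,dt,$$
where $\mathrm e^{-t(I-P)}b$ is nonnegative with mass 2. For $t\le\lambda/\beta$ we have $\beta'\mathrm e^{-\beta't}\le \mathrm e\cdot\beta \mathrm e^{-\beta t}$. The rest of the integral for $\beta'$ has mass $2\mathrm e^{-\beta'\lambda/\beta}\le2\mathrm e^{1-\lambda}=1/n$. Thus
$$d_x\bar f_{\beta'}(x)\le \mathrm e\,d_xf_\beta(x)+2/n\le \mathrm e\,d_x\bar f_\beta(x).\qquad∎$$

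### Proof of Lemma 3

By (2), $g$ and $\varphi$ are nonnegative. Let $\Gamma(t)=Mt-t^2/2$ for $0\le t\le M$ and $\Gamma(t)=M^2/2$ for $t>M$. This function is concave and nondecreasing, and $t\Gamma'(t)\le\Gamma(t)\le Mt$. Put
$$B(t,t')=\Gamma(t)+\Gamma'(t)(t'-t)-\Gamma(t')\ge0.$$
Expanding the definition of $K_w$ gives
$$(K_w\Gamma(g))(x)=\Gamma'(g(x))(K_wg)(x)+\beta d_x\big[\Gamma(g(x))-g(x)\Gamma'(g(x))\big]+\sum_{y}w_{xy}B(g(x),g(y)).$$
Every term is nonnegative, and $B(t,t')=(t-t')^2/2$ when $t,t'\le M$. Multiply by $\varphi(x)$ and sum over $x$:
$$\frac12\sum_{g[e]\le M}w_e\varphi[e](\nabla_eg)^2\le\varphi^{\mathsf T}K_w\Gamma(g)=(K_w\varphi)^{\mathsf T}\Gamma(g)\le MY .$$
This is (4).

For $0\le i<J$, apply (4) with $2^{-i}M$ in place of $M$. It shows that the edges with $2^{-i-1}M<g[e]\le2^{-i}M$ contribute at most $4Y$ to (5). Summing over $i$ proves (5).

In (6), the edges with $g[e]\le2^{-J}M$ or $\varphi[e]\le2^{-J}M'$ contribute at most $MM'$ in total. On the other edges, write
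$$|\nabla_eg||\nabla_e\varphi|=\Big(\varphi[e]\frac{(\nabla_eg)^2}{g[e]}\Big)^{1/2}\Big(g[e]\frac{(\nabla_e\varphi)^2}{\varphi[e]}\Big)^{1/2}.$$
Now use Cauchy–Schwarz and apply (5) twice, the second time with $g$ and $\varphi$ exchanged. ∎

### Proof of Theorem 4

Order the $m_0$ uncertain edges uniformly at random, independently of $w$. In state $j$, the first $j$ of them have their sampled weights and all other edges have weight 1. Let $K_j$ and $f_j$ denote $K_w$ and $f_w$ for these weights. State 0 is $G$, and state $m_0$ is the sample.

A *test* is a tuple $(a,b,T,\zeta)$, and its value in state $j$ is $Y_j=\beta a^{\mathsf T}K_j^{-1}b$. We use at most $3n$ tests:

| Family | $a$ | $b$ | $T$ | $\zeta$ |
|---|---|---|---|---|
| 1 (all $x$) | $\mathbf 1_x$ | $\sigma+u$ | $\bar f(x)$ | $2\rho$ |
| 2 (light $x$) | $\mathbf 1_x$ | $\sigma$ | $h(x)+1/(nd_x)$ | $2\rho$ |
| 3 (all $x$) | $A\mathbf 1_x$ | $\sigma$ | $(Ah)(x)+1/n$ | $2/(\beta s^2)$ |

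In every test, $Y_0\le T$ and $\zeta\le2\rho\le1$. Call state $j$ *good* if $K_j\succeq K/2$ and $|Y_j-Y_0|\le T/2$ for every test. In a good state, $Y_j\le2T$ and $f_j\le2\bar f$.

*Step 1: the spectral condition.* Fix the order and $j$. By Lemma 1, each random term $w_eK^{-1/2}\chi_e\chi_e^{\mathsf T}K^{-1/2}$ of $K^{-1/2}K_jK^{-1/2}$ has norm at most $2\rho$. The deterministic part can be split into positive semidefinite terms of norm at most $2\rho$. The matrix Chernoff bound and a union bound show that w.h.p. $K_j\succeq K/2$ for all $j$.

*Step 2: a bound at light vertices.* Fix a test and a good state $j$. Put $g=K_j^{-1}a$ and $M=\zeta ST$. We claim that $g(z)\le M$ for every light $z$.

- If $a=\mathbf 1_x$ and $x$ is light, then (2) and Lemma 1 give $g(z)\le K_j^{-1}(x,x)\le2\rho s/d_x\le M$.
- If $a=\mathbf 1_x$ and $x$ is not light, then $ST\ge1$, and $g(z)\le K_j^{-1}(z,z)\le2\rho\le M$.
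- If $a=A\mathbf 1_x$, then $a\le\mathbf 1$, so $g(z)\le(n/\beta)f_j(z)\le2/(\beta s)=\zeta s\le M$.

*Step 3: one increment.* Keep the same test and good state, with $j<m_0$, and put $\varphi=\beta K_j^{-1}b$. Then $g^{\mathsf T}K_j\varphi=Y_j\le2T$. Since $\varphi\le f_j\le2\bar f$, inequality (3) gives $\varphi[e]\le2p_e/S$ on uncertain edges.

Given the past, the next edge $e$ is uniform among the $r=m_0-j$ remaining ones. Its weight changes by $\xi=w_e-1$. Given $e$, we have $\mathbb E\xi=0$, $\mathbb E\xi^2\le1/p_e$ and $|\xi|\le1/p_e$. The Sherman–Morrison formula gives
$$Y_{j+1}-Y_j=-\psi\,\nabla_eg\,\nabla_e\varphi,\qquad\psi=\frac{\xi}{1+\xi R_e},\qquad R_e=\chi_e^{\mathsf T}K_j^{-1}\chi_e\le4\rho p_e .$$
For small $\kappa$ we have $|\xi|R_e\le1/2$. Using $\psi=\xi-\xi^2R_e/(1+\xi R_e)$ for the mean, we obtain
$$|\psi|\le2/p_e,\qquad\mathbb E\psi^2\le4/p_e,\qquad|\mathbb E\psi|\le8\rho .$$
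In particular, $|Y_{j+1}-Y_j|\le4M/S=4\zeta T$.

Now average over the remaining edges, all of which have weight 1. By (4),
$$\mathbb E\big[(Y_{j+1}-Y_j)^2\mid\text{past}\big]\le\frac8{rS}\sum_e\varphi[e](\nabla_eg)^2\le\frac{32\zeta T^2}{r}.$$
By (6) with $J=\lceil2\log_2n\rceil$ and $M'=2/S$,
$$\big|\mathbb E[Y_{j+1}-Y_j\mid\text{past}]\big|\le\frac{8\rho}r(8J+2\zeta)T .$$

*Step 4: summation.* Stop at the first state that is not good, or at $m_0$ if there is none, and call this time $\tau$. Since $\sum_{r\le m_0}1/r=O(\ell)$, the conditional means before $\tau$ sum to $O(\ell^2\rho T)$ in absolute value. The conditional variances sum to $O(\ell\zeta T^2)$. By Freedman's inequality, w.h.p. every test satisfies
$$|Y_\tau-Y_0|=O(\ell\sqrt\zeta+\ell^2\rho)\,T.\tag{7}$$
For small $\kappa$ this is at most $T/2$. Together with Step 1, it shows that state $\tau$ is good, so $\tau=m_0$. Parts (a)–(c) follow from goodness, and (d) is (7) for family 3. ∎

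### Proof of Theorem 5

There are $O(\ell^2)$ stages, and (2) shows that $\sum_xd_xq(x)\le18$ in each. This gives the query bound.

Every stage has $\beta\ge\alpha$, so $\rho\le2/(s\sqrt\alpha)\le\kappa/\ell^2$. The first guide is valid by Lemma 2. If the current guide is valid, Theorem 4(b) shows that w.h.p. the next guide is at least $3\bar f_\beta$. It is then valid by Lemma 2. So we may condition on the final guide being valid and on the sample $w$ in step 3 satisfying (a)–(d).

Since $\pi=\alpha\sigma+cAh$,
$$\hat\pi-\pi=cA(h_w-h)+cZ,\qquad Z=(L-L_{w'})h_w .$$
We have $(Ah)(x)\le2\pi_x$. By (d), the first term is $O(\ell^2/(s\sqrt\alpha))(\pi_x+1/n)$ at each $x$. Its $\ell_1$ norm is therefore $O(\ell^2/(s\sqrt\alpha))$.

Each $Z_x$ is a sum of independent centered terms, one for each uncertain edge at $x$. On such an edge, (b) and (3) give $h_w[e]\le2p_e/S$. The terms are thus bounded by $2/S$, and w.h.p.
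$$|Z_x|=O\big(\sqrt{\ell V_x}+\ell/S\big),\qquad V_x:=\frac2S\sum_{e\ni x}\frac{(\nabla_eh_w)^2}{h_w[e]}.\tag{8}$$

*Entrywise error.* If $x$ is not light, then $Z_x=0$. If $x$ is light, (c) and (d) give
$$V_x\le\frac2S\big(d_xh_w(x)+(Ah_w)(x)\big)=O\Big(\frac{\pi_x+1/n}{S}\Big).$$
Hence $|Z_x|=O(\sqrt{\ell/s})(\pi_x+1/n)$.

*Error in $\ell_1$.* Apply (5) with $g=h_w$, $\varphi=\mathbf 1$, $M=1$ and $J=\lceil\log_2(n^3/\beta)\rceil$. Here $Y=\beta$, and $h_w\le1$ by (2). The total edge weight is at most $n^3$, so the edges omitted from (5) contribute at most $\beta$. Thus
$$\sum_ew_e\frac{(\nabla_eh_w)^2}{h_w[e]}=O(\beta\ell).$$
Let $v=\sqrt{h_w}$, taken entrywise. Then $(\nabla_ev)^2\le(\nabla_eh_w)^2/h_w[e]\le4(\nabla_ev)^2$. Part (a) now transfers the bound to the original graph:
$$\sum_e\frac{(\nabla_eh_w)^2}{h_w[e]}\le4v^{\mathsf T}Kv\le8v^{\mathsf T}K_wv=8\beta+8\sum_ew_e(\nabla_ev)^2=O(\beta\ell).$$
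So $\sum_xV_x=O(\beta\ell/S)$. By (8) and Cauchy–Schwarz, $\|Z\|_1=O(\ell\sqrt{\beta/s}+\ell/s)$. ∎

### Proof of Theorem 6

For (i), take $s=C\ell^2(1/(\varepsilon\sqrt\alpha)+\alpha/\varepsilon^2)$. For (ii), take $s=C\ell^2(1/(\varepsilon\sqrt\alpha)+1/\varepsilon^2)$. The degrees determine $m$. If $m\le ns$, read the whole graph and solve $Kh=\beta\sigma$ in $\tilde O(m)$ time. Otherwise run Algorithm 2. For large $C$, Theorem 5 gives at most half the allowed error.

It remains to account for inexact solves. The eigenvalues of every $K_w$ lie between $\alpha$ and $O(n^2)$. So each system can be solved to entrywise error $\varepsilon/(100n^4)$ in expected time $\tilde O(ns)$. The updated guide is then still at least $6\cdot0.49\,\bar f\ge \mathrm e\bar f$, and $\sum_xd_xq(x)\le19$. The error in the last solve changes each output entry by at most $\varepsilon/(10n^2)$. ∎

### Tools for the lower bounds

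Each hard instance is described by independent Bernoulli$(\theta)$ bits $X$, and each query can be answered by reading at most one bit. Hiding bits in degree-preserving edge switches is a standard device; see [8].

Repeat a given algorithm a constant number of times, return an estimate within $2\varepsilon$ of a majority of the estimates, and abort very long runs. At a constant factor in cost, this gives a worst-case query bound $Q$, error $3\varepsilon$, and failure probability at most $0.001$. Fix the coins so that the same failure bound holds over random $X$.

Obtain $X'$ from $X$ by redrawing the unread bits, and use primes for the resulting instance. Then $X'$ has the same law and the same transcript as $X$. Given the transcript, the unread bits of $X$ and $X'$ are all independent Bernoulli$(\theta)$. The algorithm gives the same output on both instances, so
$$\Pr\big[\|\pi-\pi'\|_1>6\varepsilon\big]\le0.002.\tag{9}$$

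We will choose $R$ groups of $N$ bits, with each bit in at most two groups, and assume $Q\le RN/400$. Call a group *fresh* if at least half its bits are unread. At most $4Q/N\le R/100$ groups are not fresh.

Suppose quantities $\Phi_1,\dots,\Phi_R$ satisfy $\sum_i|\Phi_i|\le\|\pi-\pi'\|_1$. For a uniformly random group $i$,
$$\Pr[|\Phi_i|\ge\Delta]\ge0.03\quad\Longrightarrow\quad\varepsilon\ge R\Delta/400.\tag{10}$$
Indeed, with probability at least $0.015$, at least $0.015R$ groups have $|\Phi_i|\ge\Delta$. Comparing with (9) gives (10).

The next lemma is a chain argument of Littlewood–Offord type [9].

**Lemma 10** *There are constants $C_1\ge2$ and $\kappa_1>0$ with the following property. Let $U$ consist of at least $N/2$ independent Bernoulli$(\theta)$ bits, where $\theta\le1/2$ and $\theta N\ge C_1$. Let $\mathcal G$ be a downward-closed set of bit strings. Suppose that raising one bit within $\mathcal G$ changes $\Phi$ by at least $\gamma$, always in the same direction. Then*
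$$\Pr\big[U\in\mathcal G\text{ and }|\Phi(U)|<\kappa_1\gamma\sqrt{\theta N}\big]\le1/2 .$$

*Proof* Generate $U$ by ordering its positions at random and raising the first $t$, where $t$ is binomial. For a fixed order, the values of $t$ with $U\in\mathcal G$ form an initial segment. At most $2\kappa_1\sqrt{\theta N}+1$ of them produce the event, and each has probability $O(1/\sqrt{\theta N})$. ∎

### Proof of Theorem 7

Let $d=\lfloor\kappa_2\min\{m/n,\ 1/(\varepsilon\sqrt\alpha)+\alpha/\varepsilon^2\}\rfloor$, where $\kappa_2$ is a small constant. We choose $C$ after $\kappa_2$, so that $d\ge10$. The implied constants below depend on neither. Suppose $Q$ is at most a small constant times $nd$.

*Construction.* Take $\lfloor(n-3)/(3d+3)\rfloor=\Theta(n/d)$ disjoint blocks, and put the remaining vertices on a cycle. For each $x\in\{0,\dots,d\}$, a block has two vertices $x^+,x^-$ and a leaf attached to $x^+$. Each pair $\{x,y\}$ has a bit $X_{xy}$:

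- if $X_{xy}=0$, the edges $x^+y^+$ and $x^-y^-$ are present;
- if $X_{xy}=1$, the edges $x^+y^-$ and $x^-y^+$ are present.

The adjacency list of $x^\pm$ has a fixed position for each $y$. The degrees do not depend on $X$, and there are at most $m$ edges.

*PageRank in a block.* Eliminating the leaves from $Kh=\beta u$ gives
$$Hh=(\beta/n)a,\qquad H=\beta D_0+L_0 .$$
Here $L_0$ is the Laplacian of the block without its leaves. On plus vertices, $D_0=d+1+c$ and $a=1+c$. On minus vertices, $D_0=d$ and $a=1$.

Let $\mathbf 1_+$ indicate the plus vertices, and put $r=\beta H^{-1}D_0\mathbf 1_+$. Then $0\le r\le1$, and substitution shows that
$$h=\frac{1+\mu r}{nd},\qquad\mu=\frac{cd-1-c}{d+1+c}\ge\frac14 .$$
Put $k_x=\sum_yX_{xy}$ and $\gamma_x=r(x^+)-r(x^-)\le1$. Let $r_-$ be the mean of $r$ on the minus vertices, and $r_+$ the mean of $1-r$ on the plus vertices. Summing the equations for $r$ over each side gives
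$$\beta d(d+1)r_-=\sum_xk_x\gamma_x=\beta(d+1+c)(d+1)r_+ .\tag{11}$$
In particular, $r_+\le r_-$.

The equation at $x^-$ gives $d\,r(x^-)\le(d+1)r_--r(x^-)+k_x$, so $r(x^-)\le r_-+k_x/d$. In the same way, $1-r(x^+)\le r_++k_x/d$. Hence
$$\gamma_x\ge1-2r_--2k_x/d.\tag{12}$$

Call a block *good* if $\sum_xk_x\le\beta d(d+1)/8$ and every $k_x\le d/8$. This property is downward closed. By (11) and (12), a good block has $\gamma_x\ge1/2$, and so
$$\delta_x:=h(x^+)-h(x^-)\ge\frac1{8nd}.\tag{13}$$
For $\theta=\beta/1000$, Markov's inequality and the binomial tail bound show that a block is bad with probability at most $0.008+(d+1)(8\mathrm e\theta)^{d/8}\le0.2$.

*Step 1: the case $\beta\binom{d+1}2<1000C_1$.* Let the groups be the blocks, so $N=\binom{d+1}2$, and take $\theta=1/N$. Let $\Phi_i$ be the difference between the masses that $\pi$ and $\pi'$ give to the minus side of block $i$. The mass under $\pi$ is $(d+1)(1+\mu r_-)/n$.

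If no bit of the block is raised, then $r_-=0$. If exactly one is raised, (11) and (12) give $r_-\ge1.6/(4+\beta d(d+1))=\Omega(1)$.

A random block is fresh and all zero in $X$ with probability at least $0.24$. Given this, it has exactly one raised bit in $X'$ with probability at least $1/6$. So (10) applies with $\Delta=\Omega(d/n)$ and gives $\varepsilon=\Omega(1)$. This is false for large $C$. We may therefore assume $\beta\binom{d+1}2\ge1000C_1$, and from now on we take $\theta=\beta/1000$.

*Step 2: the bound $\varepsilon=\Omega(1/(d\sqrt\alpha))$.* The groups are again the blocks. Put $\Phi_i=(d/2)\,a^{\mathsf T}(h-h')$, computed in block $i$. Since $a\le2$ and the degrees involved are at least $d$, we have $\sum_i|\Phi_i|\le\|\pi-\pi'\|_1$.

Raising $X_{xy}$ adds $z_xz_y^{\mathsf T}+z_yz_x^{\mathsf T}$ to $H$, where $z_x=\mathbf 1_{x^+}-\mathbf 1_{x^-}$. We have $H^{-1}a=(n/\beta)h$. By the resolvent identity, the change lowers $a^{\mathsf T}h$ by
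$$\frac n\beta\big(\delta_x^{\rm old}\delta_y^{\rm new}+\delta_y^{\rm old}\delta_x^{\rm new}\big).$$
If the block stays good, (13) shows that $\Phi_i$ falls by at least $1/(64\beta nd)$.

Condition on the transcript and on $X'$, and apply Lemma 10 to each fresh block. For a random block, with probability at least $1-0.01-0.2-0.5$, we get $|\Phi_i|=\Omega(1/(n\sqrt\beta))$. Now (10) gives the bound.

*Step 3: the bound $\varepsilon=\Omega(\sqrt{\alpha/d})$.* If $\theta d<C_1$, then $\alpha\sqrt d=O(1)$, and the bound follows from Step 2. Otherwise use one group $\{X_{xy}:y\ne x\}$ for each $x$ in each block. Then $R=\Theta(n)$ and $N=d$.

From $(I-cP)(\pi-\pi')=c(A-A')h'$ and $\|I-cP\|_1\le2$ we get
$$\|\pi-\pi'\|_1\ge\tfrac14\|(A-A')h'\|_1 .\tag{14}$$
We may therefore take
$$\Phi_x=\tfrac14\big((A-A')h'\big)(x^+)=\tfrac14\sum_y(X'_{xy}-X_{xy})\delta'_y .$$
Condition on the transcript and on $X'$. If the group is fresh and its block is good in $X'$, then Lemma 10 applies with $\mathcal G$ the set of all strings and $\gamma=1/(32nd)$. So a random group has $|\Phi_x|=\Omega(\sqrt{\beta d}/(nd))$ with probability at least $0.29$, and (10) gives the bound.

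Steps 2 and 3 show that $d=\Omega(1/(\varepsilon\sqrt\alpha)+\alpha/\varepsilon^2)$. For small $\kappa_2$, this contradicts the choice of $d$. Hence $Q=\Omega(nd)$. ∎

### Proof of Theorem 8

Monte Carlo and reading the whole graph give the upper bound. For the lower bound, let $d=\lfloor\kappa_2\min\{m/n,1/(\alpha\varepsilon^2)\}\rfloor$ and $k=\lfloor(n-1)/4\rfloor$. We may assume $2C_1\le d\le k$. Put $\theta=\max\{\alpha,C_1/d\}\le1/2$, and suppose $Q\le kd/400$.

The graph has a hub and vertices $a_x,b_x,r_x,z_x$ for $x\in\mathbb Z_k$. The hub points to every $a_x$, and every $r_x$ points to the hub. The only out-edge of each $z_x$, and of each leftover vertex, is a self-loop. Each pair $(x,y)$ with $y-x\in\{1,\dots,d\}$ has a bit:

- if $X_{xy}=0$, the edges $a_x\to r_y$ and $b_x\to z_y$ are present;
- if $X_{xy}=1$, the edges $a_x\to z_y$ and $b_x\to r_y$ are present.

All in-degrees and out-degrees are fixed, and each query needs at most one bit.

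Let $t$ be the fraction of raised bits. We have $\pi(b_x)=\alpha/n$ and $\pi(a_x)=\alpha/n+p$, where $p=c\,\pi(\text{hub})/k$. The equations at the $r_y$ and at the hub give
$$p=(\alpha/n)(c/k+c^2+c^3)+c^3(1-t)p .$$
Hence $p=(\alpha/n)\nu/(B+t)$, where $\nu\ge1$ does not depend on $X$ and $B=c^{-3}-1\le24\alpha$.

Let group $y$ consist of the $d$ bits $X_{xy}$, and let $j$ of them be raised. Let $W$ be $Bkd$ plus the number of raised bits outside the group. Then
$$\pi(z_y)=\frac{1+c}n+\frac{cpj}{\alpha d}=\frac{1+c}n+\frac{c\nu k}n\cdot\frac j{W+j}.$$
By Chebyshev's inequality, $d\le\theta kd/2\le W\le26\theta kd$ with probability at least $0.9$. In that case, raising a bit of the group increases $\pi(z_y)$ by at least $k/(8nW)=\Omega(1/(\theta nd))$.

Take $\Phi_y=\pi(z_y)-\pi'(z_y)$. Condition on the transcript, on $X'$, and on the bits of $X$ outside the group. Lemma 10 and (10) give $\varepsilon=\Omega(1/\sqrt{\theta d})$. For large $C$ this forces $\theta d>C_1$, so $\theta=\alpha$ and $d=\Omega(1/(\alpha\varepsilon^2))$. This contradicts the choice of $d$ for small $\kappa_2$. ∎

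### Proof of Theorem 9

Let $d=\lfloor m/(12n)\rfloor$, which is at least $32/\alpha$ for large $C$. Take $R=\lfloor(n-3)/(6d)\rfloor=\Theta(n/d)$ blocks, and put the remaining vertices on a cycle.

A block has $2d$ *candidates* $x^\pm$, $2d$ *targets* $y^\pm$, $d$ leaves and $d$ *fillers*. For every candidate index $x$ and target index $y$, a fair bit $X_{xy}$ joins $x^\pm$ to $y^\pm$ as in the proof of Theorem 7. Choose a candidate index $x_0$ uniformly at random. Attach all the leaves to $x_0^+$, and join every filler to all the other candidates.

The graph has at most $m$ edges. Its degrees are fixed: candidates have degree $2d$, targets $d$, and fillers $2d-1$. Given the indices $x_0$, each query needs at most one bit, whose position does not depend on those indices. With its coins fixed, a direct algorithm therefore reads a fixed set of at most $Q$ bits.

The leaves give $\pi(x_0^+)\ge cd\alpha/n$, so $h(x_0^+)\ge\alpha/(4n)$. The block has total PageRank $6d/n$, and every neighbor of $x_0^-$ has degree at least $d$. Thus $\pi(x_0^-)\le7/n$, and for every $X$,
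$$h(x_0^+)-h(x_0^-)\ge\frac{\alpha}{8n}.$$

Suppose $Q\le Rd^2/2$. Obtain $X'$ by redrawing only the unread bits $X_{x_0y}$ in each block. The new instance has the same law and the same transcript, so (9) still holds.

There are $Rd$ bits of the form $X_{x_0y}$, and in expectation at most $Q/d\le Rd/2$ of them are read. So at least $Rd/4$ change in expectation, and at least $Rd/8$ change with probability at least $1/8$. Each changed bit makes the entry of $(A-A')h'$ at $y^+$ at least $\alpha/(8n)$ in absolute value. By (14) and (9), $\varepsilon=\Omega(\alpha)$, which is false for large $C$. Hence $Q>Rd^2/2=\Omega(m)$. ∎
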